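# The Exact Learning Curve of Accuracy and a Sharp Threshold for Robust Losses in Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under diagonally-dominant label noise, maximizing training accuracy recovers the clean classifier given sufficiently many samples (Chen et al. 2021). We determine what happens with a finite number of samples per parameter, and how many samples are sufficient. Our results are asymptotically exact for deep fully connected ReLU networks with quantized weights.

For training with accuracy, we derive the learning curve from the interpolation threshold onward: the confusion matrix of every maximizer is an explicit soft-thresholding of the noise matrix. In particular, no finite number of samples per parameter gives vanishing clean error. For training with other losses, we prove a sharp threshold. Below an explicit number of samples per parameter bit, every minimizer of every calibrated loss has clean error bounded away from zero. Above it, every minimizer of cross-entropy plus a small *penalty* on training accuracy has vanishing clean error. For validation, we show that noisy accuracy ranks the imperfect classifiers on the learning curve correctly, even under asymmetric noise.

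## 1 Introduction

A loss is usually called robust to label noise if its minimizer on the noisy distribution is optimal on the clean distribution. Chen et al. (2021) proved that accuracy has this property under diagonally-dominant class-conditional noise. They also warned that the property says little about a network trained on a finite sample, which can memorize the noise.

They described two regimes in which something is learned. A network that fits all noisy labels is observed to have a confusion matrix close to the noise transition matrix $T$. With far more samples than capacity, a VC bound shows that the confusion matrix approaches the identity. The transition between these regimes was illustrated by experiments. It occurs when the sample size is proportional to the capacity, where uniform convergence bounds do not vanish.

This paper gives an exact theory of the transition. Let $R$ be the number of nats in the parameters per training sample, and let $H_T$ be the entropy of the noisy label given the clean one.

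* **Accuracy has an explicit learning curve.** For $0<R\le H_T$, every network that maximizes training accuracy has a confusion matrix tending to $(\lambda_iT_{ij}-v)_+$. The threshold $v$ is determined by $R$, and the $\lambda_i$ normalize the rows (Theorem 2).
* **Robustness on finite samples has a sharp threshold $R_c$.** For $R>R_c$, minimizing any calibrated loss leaves a constant clean error. For $R<R_c$, an explicit calibrated loss has only minimizers with vanishing clean error (Theorem 3). If all $T_{ii}\ge1/2$, then $R_c=H_T-2\varepsilon\ln2$, where $\varepsilon$ is the noise rate.
* **Noisy validation preserves order along the curve.** No candidate needs to be close to perfect (Theorem 4).

The effect of the loss is large. Take ten classes, 40% uniform noise and $0.7$ samples per parameter bit. Accuracy and mean absolute error are both robust in the usual sense, and both give clean accuracy of about 66%. The loss of Theorem 3, with the same architecture and data, gives clean accuracy tending to 100%.

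## 2 Backgrounds

We follow the notation of Chen et al. (2021). Inputs are $X\in\{0,1\}^d$ and clean labels are $Y=h^\star(X)\in[K]$, with $\pi_i=\Pr[Y=i]>0$. The noisy label satisfies $\Pr[\tilde Y=j\mid Y=i]=T_{ij}$.

**Assumption 1.** $\tilde Y$ and $X$ are independent given $Y$.

**Assumption 2.** $T_{ii}>T_{ij}$ for all $j\ne i$, and the noise rate $\varepsilon=1-\sum_i\pi_iT_{ii}$ is positive.

The training set $\tilde S$ consists of $m$ independent copies of $(X,\tilde Y)$. A classifier $h$ has training accuracy $A_{\tilde S}(h)$ and confusion matrix $C_{ij}(h)=\Pr[h(X)=j\mid Y=i]$. Its accuracies on the clean and noisy distributions are

$$A_D(h)=\sum_i\pi_iC_{ii}(h),\qquad A_{\tilde D}(h)=\sum_{i,j}\pi_iT_{ij}C_{ij}(h).\tag{1}$$

We write $T_i$ for row $i$ of $T$, $H(\cdot)$ for entropy in nats, and $H_T=\sum_i\pi_iH(T_i)$.

**Networks.** We use fully connected ReLU networks with $L$ hidden layers of width $n$ and $K$ affine output logits. All weights and biases lie in $\{-q,\dots,q\}$, where $q\ge1$. A *network* is a parameter vector, and there are $e^N$ of them.

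A *readout* $\rho$ maps $\mathbb Z^K$ onto a finite set $\mathcal Z$, and the output $f(x)$ is the readout of the logits. A plain classifier has $\mathcal Z=[K]$ and $\rho=\arg\max$. Another example is a softmax rounded to finite precision.

We let $n\to\infty$ with $K,\pi,T,q,\rho$ fixed. Everything else may depend on $n$.

**Assumption 3.** For some constant $c>0$:

* (a) $9\le L\le n^{o(1)}$. The one-hot encoding of $h^\star$ is the last hidden layer of a ReLU network with at most $L-1$ hidden layers, width at most $s$, and parameters in $\{-q,\dots,q\}$.
* (b) $m\ge n^{1+c}(s+d)$, and two independent inputs coincide with probability at most $m^{-1-c}$.
* (c) $N/m\to R\in(0,\infty]$. If $R<\infty$, then $L\to\infty$, arbitrarily slowly.

So the target is much narrower than the trained network, and inputs are rarely repeated. The input distribution is otherwise arbitrary.

"With high probability" means with probability tending to one over $\tilde S$. Limits stated for every minimizer or maximizer hold in probability, uniformly over all of them.

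## 3 Related works

For robust losses, the guarantees of Ghosh et al. (2017), Charoenphakdee et al. (2019), Ma et al. (2020) and Chen et al. (2021) concern population minimizers. They transfer to samples when $R\to0$. Our results separate losses that this criterion treats as equally robust.

For interpolation, Chen et al. (2019) proposed the law $C(h)\approx T$ on empirical grounds, and Nakkiran and Bansal (2020) proposed a broader conjecture. For two classes and independent noise, the corresponding error rate was proved for shortest programs by Manoj and Srebro (2023). Harel et al. (2024) proved it for minimal and typical binary threshold networks.

The latter is the closest earlier work. It memorizes label flips with an asymptotically optimal number of weights in a tailored architecture. From these papers and Buzaglo et al. (2024) we take the strategy of pairing a counting bound with a construction that runs the target beside a memorizer and switches off the remaining neurons. We need a different memorizer. It must be lossy, fit a prescribed equal-width architecture, and produce prescribed outputs on both training and test inputs.

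Away from interpolation, Zhu and Srebro (2025) found the worst-case error of two-part-code MDL along its regularization path, over all priors and binary sources. Counting gives one-sided bounds on learning curves (Haussler et al. 1996), and Achille and Soatto (2018) relate memorization to information in the weights. Chen and El Alaoui (2026) prove a large deviation principle for interpolators in Gaussian mixture and logistic models. We know of no earlier proof of the curve in Theorem 2 or the threshold in Theorem 3.

Several tools are classical. Random coding is due to Shannon (1959). Storing optimally coded blocks in a circuit goes back to Lupanov and to Pippenger (1977). We use pairwise independent hashing and the leftover hash argument of Impagliazzo et al. (1989). Lemma 3 is a conditional form of Erokhin's (1958) rate–distortion solution, and Lemma 4 is the entropy–error tradeoff of Kovalevsky and of Feder and Merhav (1994). We prove the versions we need.

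## 4 Main results

### 4.1 Networks attain the information limit

**Definition 1** (Profile). The *profile* of a network $f$ is the pair $(P_f,C_f)$. Here $P_f$ is the empirical law of $(Y,\tilde Y,f(X))$ on the training set, and $(C_f)_{iz}=\Pr[f(X)=z\mid Y=i]$ on a fresh input.

For a law $P$ of a triple $(Y,\tilde Y,Z)\in[K]^2\times\mathcal Z$ and a row-stochastic matrix $C$, define

$$J(P,C)=\sum_{i,j,z}P(i,j,z)\ln\frac{P(i,j,z)}{\pi_iT_{ij}C_{iz}} .$$

This function is convex and lower semicontinuous. Let $\Omega$ be the set of pairs $(P,C)$ with $P(i,j)=\pi_iT_{ij}$. On $\Omega$,

$$J(P,C)=I(P)+\sum_i\pi_i\,\mathrm{KL}\big(P(Z=\cdot\mid Y=i)\,\big\|\,C_i\big),\tag{2}$$

where $I(P)=I_P(\tilde Y;Z\mid Y)$. The first term measures memorized noise. The second measures the difference between training and test behavior.

Let $\Pi(E)$ be the fraction of networks whose profile lies in $E$.

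**Theorem 1.** *Under Assumptions 1 and 3:*

*(i) If $E$ is closed and $b<\inf_{E\cap\Omega}J$, then $\Pi(E)\le e^{-mb}$ with high probability. In particular, if $\inf_{E\cap\Omega}J>R$, then with high probability no network has its profile in $E$.*

*(ii) If $(P,C)\in\Omega$ and $J(P,C)<\min(b,R)$, then for each neighborhood $U$ of $(P,C)$, we have $\Pi(U)\ge e^{-mb}$ with high probability.*

All proofs are in Appendix A. Part (i) is a counting bound. Part (ii) shows that this bound is tight at every profile within the capacity. Training with any loss therefore reduces to minimizing a linear function over the finite-dimensional convex set $\{J\le R\}$. The networks constructed for part (ii) serve only to certify the optimal value. The conclusions below apply to every optimizer.

### 4.2 Training with accuracy follows an exact learning curve

For $v\ge0$, define the soft-thresholded noise matrix

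$$Q^v_{ij}=(\lambda_iT_{ij}-v)_+ ,\tag{3}$$

where $\lambda_i\ge1$ is the unique number that makes row $i$ sum to one. Then $Q^0=T$, and $Q^v$ first becomes the identity at

$$v^\star=\max_{i\ne j}\frac{T_{ij}}{T_{ii}-T_{ij}}.$$

Define

$$a(v)=\sum_i\pi_i\frac{1+v}{\lambda_i},\qquad r(v)=a(v)\ln(1+v)+(1-a(v))\ln v-\sum_{i,j}\pi_iT_{ij}\ln(v+Q^v_{ij}),$$

with $r(0)=H_T$. Both functions are continuous and strictly decreasing on $[0,v^\star]$ (Lemma 3). The function $a$ falls from $1$ to $1-\varepsilon$, and $r$ falls from $H_T$ to $0$.

**Theorem 2.** *Under Assumptions 1–3, consider plain classifiers.*

*(i) Let $R\le H_T$, and let $v\in[0,v^\star)$ solve $r(v)=R$. Every network $h$ that maximizes training accuracy satisfies*
$$A_{\tilde S}(h)\to a(v),\qquad C(h)\to Q^v .$$

*(ii) Let $v\in(0,v^\star]$, $r(v)<R\le\infty$ and $\eta>0$. With high probability, networks with $A_{\tilde S}(h)\ge a(v)$ exist, and all but a fraction $e^{-\Omega(m)}$ of them satisfy $\|C(h)-Q^v\|<\eta$.*

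Part (i) joins the two regimes of Chen et al. (2021). As samples are added, the confusions of each class disappear in order, rarest first, and each is gone once $\lambda_iT_{ij}\le v$. Some confusion survives at every $R>0$.

Part (ii) includes overparameterized networks. For a typical network, training accuracy determines the entire test confusion matrix, whatever the spare capacity.

### 4.3 Training with other losses has a sharp threshold

Now let $\mathcal Z$ be any finite set with a decision rule $\hat y:\mathcal Z\to[K]$ and a loss $\ell:\mathcal Z\times[K]\to\mathbb R$. A network defines the classifier $h=\hat y\circ f$. A *minimizer* is a network with the least average loss on $\tilde S$.

**Definition 2** (Calibrated loss). A loss is *calibrated* if, for every distribution $p$ on $[K]$, each $z$ minimizing $\sum_jp_j\ell(z,j)$ satisfies $p_{\hat y(z)}=\max_jp_j$.

By Assumptions 1 and 2, the minimizer of a calibrated loss on the noisy distribution predicts $h^\star$. All these losses are thus robust in the usual sense.

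Let $\varphi$ be the piecewise linear function on $[1/K,1]$ that interpolates $\varphi(1/k)=\ln k$ for $k=1,\dots,K$. Define

$$R_c=H_T-\sum_i\pi_i\,\varphi(T_{ii}).\tag{4}$$

Lemma 4 gives $0<R_c<H_T$.

For $0<\gamma<1$ and an integer $B$, let $\mathcal Z_{\gamma,B}$ be the set of probability vectors whose entries are positive multiples of $1/B$ and whose largest entry exceeds all others by at least $\gamma$. With $\hat y(z)=\arg\max_jz_j$, define

$$\ell_\gamma(z,j)=-\ln z_j+\gamma\,\mathbf 1[\hat y(z)=j].\tag{5}$$

Any readout onto $\mathcal Z_{\gamma,B}$ may be used. One example is a softmax with a large fixed temperature, rounded to the nearest point of $\mathcal Z_{\gamma,B}$.

**Theorem 3.** *Under Assumptions 1–3, let $R<\infty$.*

*(i) Suppose $R<R_c$. For all sufficiently small $\gamma$, and then all sufficiently large $B$, the loss $\ell_\gamma$ is calibrated and every minimizer satisfies $A_D(h)\to1$.*

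*(ii) Suppose $R>R_c$. For every readout and every calibrated loss, every minimizer satisfies*
$$1-A_D(h)\ \ge\ \begin{cases}(R-R_c)/K-o(1)&\text{if }R\le H_T,\\ e^{-(R+1)/\varepsilon}-o(1)&\text{if }R>H_T.\end{cases}$$

*(iii) Suppose $R\le H_T$ and $r(v)=R$ as in Theorem 2. Let $\ell$ be calibrated, with $\min_z\sum_jp_j\ell(z,j)$ equal to a linear function of $p$ minus a positive multiple of $\max_jp_j$. Then every minimizer satisfies $C(h)\to Q^v$.*

Thus, for training by loss minimization alone, "sufficiently many noisy samples" means $N/R_c$, including the constant. Part (ii) allows the loss to be designed with full knowledge of $T$, $\pi$ and $R$.

Part (iii) covers mean absolute error on probability vectors, provided the one-hot vectors are available. For $K=2$ it also covers every calibrated symmetric loss, meaning that $\ell(z,1)+\ell(z,2)$ is constant. These standard robust losses leave a constant error at every $R>0$.

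The sign in (5) may be unexpected. A minimizer spends its entire capacity on the noise, whichever calibrated loss is used. The loss decides where this information appears. Accuracy rewards memorization only when it changes a prediction. Cross-entropy also rewards memorization that changes only the confidence. The penalty in (5) makes the second use strictly preferable, and $R_c$ is the most information that calibrated outputs can carry while the true class remains on top.

### 4.4 Validation with noisy labels

For arbitrary imperfect candidates, noisy accuracy preserves the clean ranking only under uniform noise (Toner and Storkey 2024). Those authors nevertheless observed that noisy validation works for neural networks under asymmetric noise. On the curve of Theorem 2, it provably does.

**Theorem 4.** *Under Assumptions 1 and 2, evaluate the accuracies (1) at $C=Q^v$.*

*(i) Both $A_D$ and $A_{\tilde D}$ are strictly increasing in $v\in[0,v^\star]$. Consequently, among a fixed number of classifiers whose confusion matrices converge to points on this curve, an independent noisy validation set of growing size selects one whose clean accuracy is within $o(1)$ of the best.*

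*(ii) Suppose the noise is uniform, so that $T_{ij}=\varepsilon/(K-1)$ for $i\ne j$. Write $\bar A=(KA-1)/(K-1)$ and $A_{\tilde S}=a(v)$. Then along the whole curve,*
$$\bar A_D=\sqrt{\bar A_{\tilde D}\,/\,\bar A_{\tilde S}} .$$

Part (ii) recovers clean accuracy from noisy training and validation accuracies, without knowledge of the noise rate or the capacity.

## 5 Numerical illustration

The numbers in this section are evaluations of the formulas above. No networks were trained.

For two classes, let $\varepsilon_i=1-T_{ii}$ and $\theta=v/(1+2v)$, and let $H_b$ be the binary entropy. Theorem 2 becomes

$$R=\sum_i\pi_i\big(H_b(\varepsilon_i)-H_b(\theta)\big)_+,\qquad 1-A_{\tilde S}=\sum_i\pi_i\min(\theta,\varepsilon_i),\qquad 1-A_D=\sum_i\pi_i\frac{(\varepsilon_i-\theta)_+}{1-2\theta}.$$

The table uses balanced classes and $T=[0.7,0.3;\,0.2,0.8]$, the matrix in the synthetic experiments of Chen et al. (2021).

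| Samples per parameter bit | 1.25 | 1.94 | 3.32 | 12.6 | 28.6 | 192 |
|---|---|---|---|---|---|---|
| Maximal training accuracy | 1.000 | 0.950 | 0.890 | 0.800 | 0.775 | 0.754 |
| Clean accuracy of maximizers | 0.750 | 0.778 | 0.821 | 0.917 | 0.950 | 0.990 |

The threshold of Theorem 3 is at $3.32$ samples per bit. Beyond it, the loss (5) gives clean accuracy tending to one. Accuracy maximization needs about 58 times as many samples to reach 99%.

For ten classes with 40% uniform noise, $H_T$ is $2.239$ bits and $R_c$ is $1.439$ bits. The threshold is at $0.695$ samples per bit, where accuracy maximizers have clean accuracy $0.664$.

## 6 Conclusion

Deep quantized networks realize every combination of training and test behavior that counting permits. This determines the learning curve of accuracy maximization and the number of noisy samples at which minimizing a calibrated loss can first recover the clean classifier. It also gives a setting in which noisy validation is reliable for imperfect models.

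The results are asymptotic. They concern global optimizers and typical networks, with no regularization of the weights. Whether gradient descent follows the same curves remains open.

## References

Achille, A.; Soatto, S. 2018. Emergence of invariance and disentanglement in deep representations. *JMLR*.

Buzaglo, G.; et al. 2024. How uniform random weights induce non-uniform bias. *ICML*.

Charoenphakdee, N.; Lee, J.; Sugiyama, M. 2019. On symmetric losses for learning from corrupted labels. *ICML*.

Chen, A. Y.; El Alaoui, A. 2026. How abundant are good interpolators? arXiv:2606.06469.

Chen, P.; Liao, B.; Chen, G.; Zhang, S. 2019. Understanding and utilizing deep neural networks trained with noisy labels. *ICML*.

Chen, P.; Ye, J.; Chen, G.; Zhao, J.; Heng, P.-A. 2021. Robustness of accuracy metric and its inspirations in learning with noisy labels. *AAAI*. arXiv:2012.04193.

Cover, T.; Thomas, J. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

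Erokhin, V. 1958. ε-entropy of a discrete random variable. *Theory Probab. Appl.*

Feder, M.; Merhav, N. 1994. Relations between entropy and error probability. *IEEE Trans. Inf. Theory*.

Ghosh, A.; Kumar, H.; Sastry, P. S. 2017. Robust loss functions under label noise for deep neural networks. *AAAI*.

Harel, I.; Hoza, W. M.; Vardi, G.; Evron, I.; Srebro, N.; Soudry, D. 2024. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*.

Haussler, D.; Kearns, M.; Seung, H. S.; Tishby, N. 1996. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*.

Impagliazzo, R.; Levin, L.; Luby, M. 1989. Pseudo-random generation from one-way functions. *STOC*.

Ma, X.; et al. 2020. Normalized loss functions for deep learning with noisy labels. *ICML*.

Manoj, N. S.; Srebro, N. 2023. Shortest program interpolation learning. *COLT*.

Nakkiran, P.; Bansal, Y. 2020. Distributional generalization: a new kind of generalization. arXiv:2009.08092.

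Pippenger, N. 1977. Information theory and the complexity of Boolean functions. *Math. Systems Theory*.

Shannon, C. E. 1959. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*

Toner, W.; Storkey, A. 2024. Noisy early stopping for noisy labels. arXiv:2409.06830.

Zhu, X.; Srebro, N. 2025. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

## Appendix A. Proofs

We use the method of types (Cover and Thomas 2006, Section 11.1). For $t$ independent draws from a law $\mu$ on $a$ symbols, there are at most $(t+1)^a$ empirical laws. Each such law $\nu$ has probability between $(t+1)^{-a}e^{-t\mathrm{KL}(\nu\|\mu)}$ and $e^{-t\mathrm{KL}(\nu\|\mu)}$.

### A.1 Proof of Theorem 1

**Part (i).** For a fixed network, the training triples $(Y,\tilde Y,f(X))$ are independent with law $\pi_iT_{ij}(C_f)_{iz}$, by Assumption 1. The method of types gives

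$$\mathbb E\,e^{mJ(P_f,C_f)}\le(m+1)^{K^2|\mathcal Z|}.$$

By Markov's inequality, with probability at least $1-1/m$, the average of $e^{mJ(P_f,C_f)}$ over all networks is at most $(m+1)^{K^2|\mathcal Z|+1}$.

Choose $b<b'<\inf_{E\cap\Omega}J$. By compactness and lower semicontinuity, $J\ge b'$ at all points of $E$ whose $(Y,\tilde Y)$-marginal is close enough to $(\pi_iT_{ij})$. The empirical marginal is common to all networks and converges to this law. Hence, with high probability,

$$\Pi(E)\le(m+1)^{K^2|\mathcal Z|+1}e^{-mb'}\le e^{-mb}.$$

If $b>R$, this is eventually less than $e^{-N}$, the fraction occupied by one network.

**Part (ii).** Write $J=J(P,C)$. Fix finite $J',R'$ with $J<J'<R'<R$ and $J'<b$.

We have $m=O(N)$ and $N=O(n^2L+nd)$. Assumption 3 therefore implies

$$s+d\le n^{1-c+o(1)},\qquad N=(1+o(1))(L-1)n^2\ln(2q+1).$$

*Step 1: divide the weights into cells.* Let $k=\lceil\sqrt{\ln n}\,\rceil$. Choose $u$, equal to a power of two times an integer at most $\ln n$, such that

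$$(L-8)(ku)^2\ln(2q+1)=(1+o(1))R'm.\tag{6}$$

This is possible because such integers approximate any quantity tending to infinity within a factor $1+o(1)$. Then $(ku/n)^2\to R'/R<1$, where the limit is $0$ if $R=\infty$.

In each of the layers $5,\dots,L-3$, designate $ku$ *memory neurons*. Index them by $\nu=(g,p)\in[u]\times[k]$, where $g$ is the block and $p$ is the position.

A *cell* is a triple $(l,\nu,g)$, where $6\le l\le L-3$, $\nu$ is a memory neuron of layer $l-1$, and $g$ is a block of layer $l$. Its *word* is the list of $k$ weights from $\nu$ to that block. The $M=(L-8)ku^2$ cells partition the weights between memory neurons. By (6), the mean load $t=m/M$ satisfies

$$t=\Theta(k)\to\infty,\qquad (2q+1)^k=e^{t(R'+o(1))}.\tag{7}$$

An *address* is a cell together with a *fingerprint* $\omega\in[2^k]$. By the choice of $u$, addresses correspond bijectively to strings of $O(\ln n)$ digits, each with modulus $n^{o(1)}$. We use one digit for $l$, one for the position of $\nu$, and one for $\omega$. The two block indices use separate groups of digits.

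A *hash* $\psi$ maps inputs to addresses. Each digit of $\psi(x)$ has the form $(a_0+\sum_{j=1}^d a_jx_j)\bmod\mu$, where $\mu$ is its modulus and $0\le a_j<\mu$. A *codebook* $G$ assigns an output $G(w,\omega,i)\in\mathcal Z$ to each word $w$, fingerprint $\omega$ and class $i$.

*Step 2: implement a table lookup.*

**Lemma 1.** *For any hash and codebook, one can fix $o(m)$ parameters, none belonging to a cell, so that for all values of the other parameters and all $x$,*
$$f(x)=G\big(w(x),\omega(x),h^\star(x)\big).$$
*Here $w(x)$ is the word in the cell of $\psi(x)$, and $\omega(x)$ is the fingerprint of $\psi(x)$. The $o(m)$ bound is uniform in the hash and codebook.*

*Proof.* We use $(s+d)n^{o(1)}=o(n)$ *control neurons* per layer, which fit beside the memory neurons. All remaining hidden neurons are *idle*. We fix every parameter except the weights joining two non-control hidden neurons. This fixes at most $n^{1+o(1)}(s+d)=o(m)$ parameters.

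Give each control neuron $n^{o(1)}$ identical copies, and include $dn^{o(1)}$ control neurons with constant value one in each layer. From layer 2 onward, weights in $\{-1,0,1\}$ then implement integer coefficients of size $n^{o(1)}$ on control neurons, and integer biases of size $dn^{o(1)}$. For integers $y$ and $j$ we use

$$\mathbf 1[y=j]=(y-j+1)_+-2(y-j)_++(y-j-1)_+.\tag{8}$$

*Control signals.* One group of control neurons computes the one-hot encoding of $h^\star(x)$ and copies it forward. In parallel, layer 1 copies $x$. Layer 2 computes the ramps in (8) for each linear form in the hash, over its $dn^{o(1)}$ possible values. Layer 3 computes the indicator of each value of each digit. These indicators are copied forward. From layer 4 onward we also keep their pairwise products, using $yy'=(y+y'-1)_+$ for bits.

*Reading a cell.* Let $(l_x,\nu_x,g_x)$ be the cell of $\psi(x)$, and put $\Gamma=2kq^2$. For a memory neuron $\nu=(g,p)$ in layer $l$, let

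$$\alpha=\mathbf 1[l_x=l+1],\qquad \beta=\mathbf 1[l_x=l].$$

Let $\Delta$ count the digits in which $\nu$ differs from $\nu_x$, and let $\Delta'$ count those in which $g$ differs from $g_x$. Give this neuron zero bias and the control input

$$\alpha+q\beta-\Gamma\,(\alpha\Delta+\beta\Delta'+1-\alpha-\beta).$$

This is an allowed linear combination of the indicators and products in layer $l-1$. Idle neurons in layer 1 have all incoming parameters zero. Later idle neurons have zero bias and control input $-\Gamma$.

Let $w$ be the word in the addressed cell. Induction over the layers gives the following.

* Before layer $l_x-1$, all memory neurons output zero.
* In layer $l_x-1$, neuron $\nu_x$ outputs one and the other memory neurons output zero.
* In layer $l_x$, neuron $(g_x,p)$ outputs $w_p+q\in[0,2q]$. The other memory neurons have input at most $2q-\Gamma\le0$.
* The total memory activation of any layer is at most $2kq$, so it contributes at most $\Gamma$ to a neuron of the next layer. Hence all later memory neurons, and all idle neurons, output zero.

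*Decoding.* For each position $p$, a control neuron accumulates the outputs of all memory neurons with that position, layer by layer. In the last step we subtract the indicator that $\nu_x$ has position $p$. Layer $L-2$ then holds $w_p+q$.

Layer $L-1$ computes the ramps (8) of these $k$ values. Layer $L$ has a neuron for each triple $(w',\omega,i)$, computing

$$\Big(\sum_p\mathbf 1[w_p=w'_p]+\mathbf 1[\omega(x)=\omega]+\mathbf 1[h^\star(x)=i]-k-1\Big)_+ .$$

There are $(2q+1)^k2^kK=n^{o(1)}$ triples, and only the correct one is active. For each $z$, fix an integer vector with readout $z$. The output layer sends the active triple to the vector for $G(w',\omega,i)$. ∎

*Step 3: choose the hash.* Draw all hash coefficients independently and uniformly. For $x\ne x'$, the difference $x-x'$ has a coordinate equal to $\pm1$. So $\psi(x)$ and $\psi(x')$ are independent and uniform, whatever the moduli.

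Let $\mu_i$ be the law of $\psi(X)$ given $Y=i$. Pairwise independence and Assumption 3(b) give

$$\mathbb E_\psi\|\mu_i-\mathrm{unif}\|_2^2\le m^{-1-c}/\pi_i^2 .$$

There are $M2^k\le m^{1+o(1)}$ addresses, so Cauchy–Schwarz gives $\mathbb E_\psi\|\mu_i-\mathrm{unif}\|_1\to0$. Fix a hash for which all $K$ of these distances are $o(1)$.

By Assumption 1, $\mu_i$ is also the law of $\psi(X)$ given $Y=i$ and $\tilde Y=j$. We can therefore couple each training sample, independently, with an *ideal address*. The ideal address is uniform, is independent of both labels, and equals the true address with probability $1-o(1)$. Assign samples to cells and fingerprints by their ideal addresses.

*Step 4: choose the codebook.* Draw all entries $G(w,\omega,i)\sim C_i$ independently of each other and of the sample. Apply Hoeffding's inequality over the $2^k$ fingerprints, with a union bound over $e^{O(k)}$ events. With high probability, every list $G(w,\cdot,i)$ has empirical law within $o(1)$ of $C_i$.

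Since $\mu_i$ is within $o(1)$ of uniform, the networks of Lemma 1 then satisfy

$$C_f=C+o(1)\quad\text{for all choices of words.}\tag{9}$$

*Step 5: choose the words.* In a given cell, let $n_{ij}$ count the samples with labels $(i,j)$. Call the cell *regular* if its samples have distinct fingerprints and $|n_{ij}-t\pi_iT_{ij}|\le t^{2/3}$ for all $i,j$. A cell is regular with probability $1-o(1)$, by Chebyshev's inequality and $t^2/2^k\to0$. Pairs with $T_{ij}=0$ never occur and are ignored.

For a regular cell, round the numbers $n_{ij}P(z\mid i,j)$ up or down to integers $n_{ijz}$ with $\sum_zn_{ijz}=n_{ij}$. Call a word *good* if, under $G$, it gives output $z$ to exactly $n_{ijz}$ of the cell's samples with labels $(i,j)$, for all $i,j,z$.

Condition on the sample and the ideal addresses. Different words are good independently. Since the fingerprints are distinct, the method of types shows that each word is good with probability

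$$\exp\Big(-t\sum_{i,j}\pi_iT_{ij}\,\mathrm{KL}\big(P(\cdot\mid i,j)\,\|\,C_i\big)-o(t)\Big)=e^{-t(J+o(1))}\ge2e^{-tJ'} .$$

Rounding costs only $o(t)$ here, because $n_{ijz}>0$ implies $P(i,j,z)>0$, and hence $C_{iz}>0$ since $J<\infty$.

By (7), the expected number of good words tends to infinity. Call a cell *served* if it is regular and at least a fraction $e^{-tJ'}$ of the words are good. Chebyshev's inequality shows that each cell is served with probability $1-o(1)$.

The load of a cell has second moment at most $t^2+t$. By Cauchy–Schwarz, the expected number of samples in unserved cells is $M\cdot o(t)=o(m)$. So with high probability, all but $o(m)$ samples lie in served cells and have equal true and ideal addresses.

On this event, put any good word in each served cell, and any word in the other cells. The number of training triples $(i,j,z)$ then differs by at most $M+o(m)=o(m)$ from $P(z\mid i,j)$ times the number of training pairs $(i,j)$. Thus $P_f=P+o(1)$ with high probability. Together with (9), this places the profile in $U$.

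The fraction of networks obtained in this way is at least

$$(2q+1)^{-o(m)}\,e^{-tJ'M}=e^{-m(J'+o(1))}\ge e^{-mb}.$$

The event $\Pi(U)\ge e^{-mb}$ depends only on the sample, so the auxiliary randomness can be discarded. ∎

### A.2 From profiles to minimizers

For a loss $\ell$, let $\Lambda(P)=\mathbb E_P\,\ell(Z,\tilde Y)$. The training loss of $f$ is $\Lambda(P_f)$. For $R<\infty$, let $\mathcal M$ be the set of minimizers of $\Lambda$ on the compact set $\Omega\cap\{J\le R\}$.

By (2), $\min_CJ(P,C)=I(P)$. So if $(P,C)\in\mathcal M$, then $P$ minimizes $\Lambda$ among laws with marginal $\pi_iT_{ij}$ and $I(P)\le R$.

**Lemma 2.** *The distance from the profile of every minimizer to $\mathcal M$ tends to zero.*

*Proof.* Let $\Lambda^\star$ be the value of $\Lambda$ on $\mathcal M$. Fix $\eta>0$, and let $E_\delta$ be the closed set of pairs with $\Lambda\le\Lambda^\star+\delta$ at distance at least $\eta$ from $\mathcal M$.

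The compact sets $E_\delta\cap\Omega\cap\{J\le R+\delta\}$ decrease to the empty set as $\delta\downarrow0$. So one of them is empty. For that $\delta$, Theorem 1(i) shows that with high probability no network has its profile in $E_\delta$.

Now mix a point of $\mathcal M$ with a small amount of a point where $J=0$. By convexity, this gives a point of $\Omega$ with $J<R$ and $\Lambda<\Lambda^\star+\delta$. By Theorem 1(ii), with high probability some network has loss below $\Lambda^\star+\delta$. Every minimizer then does too, so its profile is within $\eta$ of $\mathcal M$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal Z=[K]$ and $A(P)=P(Z=\tilde Y)$. For $v>0$, define $P^v$ by the marginal $\pi_iT_{ij}$ and

$$P^v(z\mid i,j)=Q^v_{iz}\,\frac{v+\mathbf 1[z=j]}{v+Q^v_{ij}} .$$

Under $P^0$, let $Z=\tilde Y$.

**Lemma 3.** *For $v\in[0,v^\star]$, we have $A(P^v)=a(v)$ and $J(P^v,Q^v)=r(v)$. Every other point of $\Omega$ with $A(P)\ge a(v)$ has $J>r(v)$. The functions $a$ and $r$ are continuous and strictly decreasing on $[0,v^\star]$, with $a(v^\star)=1-\varepsilon$ and $r(v^\star)=0$.*

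*Proof.* Let $v>0$. By (3),

$$\frac{T_{ij}}{v+Q^v_{ij}}\le\frac1{\lambda_i},\quad\text{with equality when }Q^v_{ij}>0.\tag{10}$$

Hence $\sum_jT_{ij}P^v(j\mid i,j)=(1+v)/\lambda_i$, so $A(P^v)=a(v)$. Substituting into the definition of $J$ gives $J(P^v,Q^v)=r(v)$.

For any $(P,C)\in\Omega$, define the probability vectors $C^{ij}_z=C_{iz}(v+\mathbf 1[z=j])/(v+C_{ij})$. Expanding the logarithm gives

$$J(P,C)-A(P)\ln(1+1/v)=\sum_{i,j}\pi_iT_{ij}\Big[\mathrm{KL}\big(P(\cdot\mid i,j)\,\|\,C^{ij}\big)-\ln(1+C_{ij}/v)\Big].\tag{11}$$

Condition (10) is the optimality condition for $Q^v_i$ to maximize the concave function $\sum_jT_{ij}\ln(v+C_{ij})$ on the simplex. The maximizer is unique: the function is strictly concave in the coordinates with $T_{ij}>0$, and these carry all the mass of $Q^v_i$. So (11) is minimized only at $C=Q^v$ and $P=P^v$. This proves the second claim for $v>0$.

For $v=0$, the condition $A(P)=1$ forces $P=P^0$. Then $J=H_T+\sum_i\pi_i\mathrm{KL}(T_i\|C_i)$, which proves the first two claims in this case.

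For monotonicity, let $\theta_i=v/\lambda_i\in[0,T_{ii})$. Normalization gives

$$v=\frac{\theta_i}{\sum_j(T_{ij}-\theta_i)_+},\qquad a(v)=1-\varepsilon+\sum_i\pi_i\sum_{j\ne i}(T_{ij}-\theta_i)_+ .\tag{12}$$

So $\theta_i$ is continuous and strictly increasing in $v$. Row $i$ of $Q^v$ is a unit vector exactly when $v\ge\max_{j\ne i}T_{ij}/(T_{ii}-T_{ij})$. Therefore $a$ decreases strictly on $[0,v^\star]$ and ends at $1-\varepsilon$.

If $v<v'\le v^\star$, then $A(P^v)>a(v')$, so the second claim gives $r(v)>r(v')$. Substitution gives $r(v^\star)=0$. Finally, $r$ is continuous at zero because $1-a(v)\le Kv$. ∎

**Part (i).** Use the 0–1 loss. The point $(P^v,Q^v)$ has $J=R$, so every point of $\mathcal M$ has $A\ge a(v)$ and $J\le r(v)$. Lemma 3 gives $\mathcal M=\{(P^v,Q^v)\}$. Apply Lemma 2.

**Part (ii).** Let $E=\{A(P)\ge a(v),\ \|C-Q^v\|\ge\eta\}$. By Lemma 3, compactness and lower semicontinuity, $\inf_{E\cap\Omega}J>r(v)+2\delta$ for some $\delta>0$. Theorem 1(i) gives $\Pi(E)\le e^{-m(r(v)+2\delta)}$.

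Choose $v'<v$ with $r(v')<\min(R,r(v)+\delta)$. The open set $\{A>a(v)\}$ contains $(P^{v'},Q^{v'})$. Theorem 1(ii) gives $\Pi(A>a(v))\ge e^{-m(r(v)+\delta)}$. Both bounds hold with high probability, and their ratio is $e^{-m\delta}$. ∎

### A.4 Proof of Theorem 3

We use the following rounding fact. Every real vector is the mean of a random integer vector in which each coordinate, and also the sum of the coordinates, is the floor or ceiling of its original value. To obtain it, add one uniform variable on $[0,1)$ to all partial sums, take floors, and take successive differences.

Write $U_S$ for the uniform law on $S\subseteq[K]$. The function $\varphi$ is convex and decreasing, since it interpolates $-\ln x$. It is $K$-Lipschitz, since its slopes have magnitude $k(k+1)\ln(1+1/k)\le K$ for $k<K$.

**Lemma 4.** *Every law $p$ on $[K]$ satisfies $H(p)\ge\varphi(\max_jp_j)$. Each $T_i$ is a mixture of laws $U_S$ with $i\in S$ whose mean entropy is $\varphi(T_{ii})$. Moreover, $0<R_c<H_T$.*

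*Proof.* Decompose $p$ as a mixture of the uniform laws on its upper level sets $S$. Then $\mathbb E(1/|S|)=\max_jp_j$, and

$$H(p)\ge\mathbb E\ln|S|=\mathbb E\,\varphi(1/|S|)\ge\varphi(\max_jp_j).$$

The first inequality is strict unless $p$ is uniform on a set. By Assumption 2, some row has $T_{ii}<1$, and that row is not uniform on a set. This gives $R_c>0$. The same row has $\varphi(T_{ii})>0$, which gives $R_c<H_T$.

For the mixture, round the vector $T_i/T_{ii}$. The result is the indicator of a random set $S$ containing $i$, whose size is $\lfloor1/T_{ii}\rfloor$ or $\lceil1/T_{ii}\rceil$. Reweight its law by $|S|T_{ii}$. Under the new law, $\mathbb E\,U_S=T_i$ and $\mathbb E(1/|S|)=T_{ii}$. Since $\varphi$ is linear between the possible values of $1/|S|$, we get $\mathbb E\ln|S|=\varphi(T_{ii})$. ∎

By Lemma 2, it suffices to prove each claim for all $(P,C)\in\mathcal M$. Under a law $P$ with marginal $\pi_iT_{ij}$, let $p$ denote the random posterior of $\tilde Y$ given $(Y,Z)$. Then

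$$\mathbb E[p\mid Y=i]=T_i,\qquad \mathbb E\,H(p)=H_T-I(P).\tag{13}$$

**Part (i).** *Calibration.* Let $y=\hat y(z)$ and $j\ne y$. Then $z_j\le(1-\gamma)z_y<e^{-\gamma}z_y$, so $\ell_\gamma(z,y)<\ell_\gamma(z,j)$. If $p_j>p_y$, swapping coordinates $j$ and $y$ of $z$ changes the expected loss by

$$(p_j-p_y)\big(\ell_\gamma(z,y)-\ell_\gamma(z,j)\big)<0 .$$

Hence the loss is calibrated.

*A lower bound on the loss.* Let $S_i$ be the support of $T_i$, and let $\sigma_i=1-(K-|S_i|)/B$. Every $z\in\mathcal Z_{\gamma,B}$ has $z(S_i)\le\sigma_i$. For $p$ supported in $S_i$, put

$$D_i(p,z)=\mathrm{KL}(p\|z)+\gamma\,(p_{\hat y(z)}-p_i)+\ln\sigma_i .$$

By (13),

$$\Lambda(P)=\Lambda_0-I(P)+\mathbb E\,D_Y(p,Z),\qquad \Lambda_0=H_T+\gamma(1-\varepsilon)-\sum_i\pi_i\ln\sigma_i .$$

If $\hat y(z)=i$, then $D_i\ge-\ln z(S_i)+\ln\sigma_i\ge0$.

If $\hat y(z)\ne i$, let $\delta=\|p-z\|_1$. The margin of $z$ gives $p_{\hat y(z)}-p_i\ge\gamma-\delta$. By Pinsker's inequality, for large $B$,

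$$D_i\ge\frac{\delta^2}2+\gamma(\gamma-\delta)+\ln\sigma_i\ge\frac{\gamma^2}2+\ln\sigma_i\ge\frac{\gamma^2}4 .$$

Consequently,

$$\Lambda(P)\ge\Lambda_0-I(P)+\frac{\gamma^2}4\,P\big(\hat y(Z)\ne Y\big).\tag{14}$$

*Attaining the bound.* Call a law $P$ with marginal $\pi_iT_{ij}$ *exact* if every $(i,z)$ in its support satisfies three conditions:

* $\hat y(z)=i$;
* $z_j=1/B$ for all $j\notin S_i$;
* the posterior given $(i,z)$ is $z|_{S_i}/\sigma_i$.

An exact law has $D_Y(p,Z)=0$, so $\Lambda(P)=\Lambda_0-I(P)$. The exact laws form a convex set. By (13), $I$ is affine on this set, because the posterior is a fixed function of $(i,z)$. To find an exact law with $I=R$, it therefore suffices to find one with $I<R$ and one with $I>R$.

For $\xi\in(0,1]$ and each class $i$, draw $S$ from the mixture in Lemma 4 and put

$$p'=(1-\xi)U_S+\xi T_i.$$

This vector has mean $T_i$ and support $S_i$. Its $i$-th coordinate exceeds all others by at least $\xi g$, where $g=\min_{i\ne j}(T_{ii}-T_{ij})$. Averaged over classes, $H_T-\mathbb E H(p')$ equals $0$ at $\xi=1$ and tends to $R_c$ as $\xi\to0$. Fix $\xi_0$ at which it exceeds $R$, and take any $\gamma\le\xi_0g/2$.

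For $\xi\in\{\xi_0,1\}$, round the vector $B\sigma_ip'$, whose sum is an integer. Divide by $B$, and set the coordinates outside $S_i$ to $1/B$. For all large $B$, the result $z$ lies in $\mathcal Z_{\gamma,B}$ and has $\hat y(z)=i$. Given $p'$, the vector $z|_{S_i}/\sigma_i$ has mean $p'$ and lies within $O(1/B)$ of it.

Drawing $Y\sim\pi$, then $Z=z$, then $\tilde Y\sim z|_{S_Y}/\sigma_Y$ therefore gives an exact law. For large $B$, its information exceeds $R$ when $\xi=\xi_0$ and is below $R$ when $\xi=1$.

*Conclusion.* The minimum of $\Lambda$ subject to $I\le R$ is thus $\Lambda_0-R$. By (14), every $(P,C)\in\mathcal M$ has $I(P)=R$ and $P(\hat y(Z)\ne Y)=0$. Since $J\le R$, equation (2) forces $C_i=P(Z=\cdot\mid Y=i)$. The clean test error is therefore zero.

**Part (ii).** Let $(P,C)\in\mathcal M$. Almost surely, $Z$ minimizes the expected loss under its posterior $p$. Otherwise, replace $Z$ by such a minimizer. The new output is a function of $(Y,Z)$, so this would lower $\Lambda$ without increasing $I$. Calibration now gives

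$$p_{\hat y(Z)}=\max_jp_j\quad\text{almost surely.}\tag{15}$$

Calibration at point masses also shows that a law minimizing $\Lambda$ without the information constraint has $\hat y(Z)=\tilde Y$ almost surely. Such a law has $I=H_T$.

Suppose $R\le H_T$. If $I(P)<R$, then $P$ is not an unconstrained minimizer. Moving slightly toward one would lower $\Lambda$ and keep $I<R$. Hence $I(P)=R$, and (2) gives $C_i=P(Z=\cdot\mid Y=i)$.

The clean test error on class $i$ is therefore $\mathrm{err}_i=P(\hat y(Z)\ne i\mid Y=i)$. By (13) and (15),

$$\mathbb E[\max_jp_j\mid Y=i]\le T_{ii}+\mathrm{err}_i.$$

Apply Lemma 4 and Jensen's inequality, and use that $\varphi$ is decreasing and $K$-Lipschitz:

$$H_T-R=\mathbb E\,H(p)\ge\sum_i\pi_i\big(\varphi(T_{ii})-K\,\mathrm{err}_i\big).$$

This rearranges to $\sum_i\pi_i\,\mathrm{err}_i\ge(R-R_c)/K$.

Suppose $R>H_T$. Then $P$ is an unconstrained minimizer, so the event $\hat y(Z)\ne Y$ has probability $\varepsilon$ under $P$. Under the law $\pi_iT_{ij}C_{iz}$, its probability is the clean test error $\mathrm{err}$. Data processing gives

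$$R\ge J(P,C)\ge\varepsilon\ln(1/\mathrm{err})-\ln2 ,$$

so $\mathrm{err}\ge e^{-(R+1)/\varepsilon}$.

**Part (iii).** Let $(P,C)\in\mathcal M$, and let $(P',C')$ be its image under $\hat y$. Data processing gives $J(P',C')\le R$. The argument for (15) applies for every $R$. With the hypothesis on $\ell$, it gives

$$\Lambda(P)=\kappa_0-\kappa\,\mathbb E\max_jp_j=\kappa_0-\kappa A(P'),$$

where $\kappa>0$ and $\kappa_0$ do not depend on $P$.

Now start from $P^v$ and replace its output by an element of $\mathcal Z$ that is optimal for the posterior. The resulting law has $I\le r(v)=R$ and loss at most $\kappa_0-\kappa a(v)$. Hence $A(P')\ge a(v)$, and Lemma 3 gives $C'=Q^v$. ∎

### A.5 Proof of Theorem 4

**Part (i).** Row $i$ of $Q^v$ is proportional to $(T_{ij}-\theta_i)_+$, and $\theta_i$ increases strictly with $v$ by (12). On an interval where the row has constant support $S$, any vector $g$ satisfies

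$$\frac{d}{d\theta_i}\sum_jg_jQ^v_{ij}=\frac{|S|\sum_{j\in S}g_jT_{ij}-\big(\sum_{j\in S}g_j\big)\big(\sum_{j\in S}T_{ij}\big)}{\big(\sum_{j\in S}(T_{ij}-\theta_i)\big)^2}.$$

This is zero if $|S|=1$. If $|S|\ge2$, it is positive for $g_j=\mathbf 1[j=i]$ by diagonal dominance. It is also positive for $g_j=T_{ij}$ by Cauchy–Schwarz, since $T_i$ is not constant on $S$.

For $v<v^\star$, some row has $|S|\ge2$. So both accuracies in (1) increase strictly. By Hoeffding's inequality, the validation accuracies of the candidates converge to their limiting noisy accuracies. With high probability, the selected candidate therefore has the largest limiting $v$.

**Part (ii).** Under uniform noise, write $T_{ij}=\alpha\mathbf 1[i=j]+(1-\alpha)/K$. For $v\le v^\star$, we have $Q^v_{ij}=\lambda T_{ij}-v$ with $\lambda=1+Kv$. Substitution gives

$$\bar A_{\tilde S}=1/\lambda,\qquad \bar A_D=\lambda\alpha,\qquad \bar A_{\tilde D}=\lambda\alpha^2 .$$

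Hence $\bar A_D^2=\bar A_{\tilde D}/\bar A_{\tilde S}$, and $\bar A_D>0$ by Assumption 2. ∎
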